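# OPTIMAL GLOBAL CONVERGENCE OF A WARM-STARTED GENERAL NEWTON METHOD FOR MONOTONE CONVEX SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general Newton method in which the inner Schulz iteration starts from the previous approximate inverse. We treat systems $x=P(x)$ with $P(x^0)\ge x^0$ whose derivative is nonnegative and isotone between $x^0$ and a solution $x^*$. Their convexity is measured by a number $\theta$, which can be taken as $1/2$ for quadratic systems and is less than $1$ for all polynomial ones. Let $1/2\le\theta<1$, and let $P'(x^*)$ have spectral radius less than $1$. We prove that one inner iteration per step gives the global componentwise estimate
$$0\le x^*-x^k\le \frac{(I-P'(x^*))^{-1}(x^*-x^0)}{1+\theta^{-1}+\cdots+\theta^{-k}} .$$
No deterministic method using $k$ values of the mapping and its Jacobian, Newton's method included, satisfies a better estimate of this form in all dimensions. Under a Lipschitz condition we bound the onset of quadratic convergence. When the second derivatives are also isotone, we obtain an estimate that allows a singular Jacobian.

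*Mathematics Subject Classification.* 65H10, 65Y20, 47H07.

*Key words and phrases.* Nonlinear system, general Newton method, Schulz iteration, monotone convergence, optimal method.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $x^*$ be a solution of
$$F(x)=0. \tag{1}$$
The standard against which other methods for (1) are measured is the following.

**Algorithm 1: Newton method (N)**

Choose $x^0\in\mathbb R^n$. For $k=0,1,2,\ldots$

Step 1: solve $F'(x^k)s^k=-F(x^k)$.

Step 2: set $x^{k+1}=x^k+s^k$.

The general Newton method avoids the linear system. It uses an approximation $H_k$ of $F'(x^k)^{-1}$ produced by the Schulz iteration [13],
$$X^{(p+1)}=X^{(p)}\big(2I-F'(x^k)X^{(p)}\big). \tag{2}$$
Lužanin and Rapajić [6] prescribe the number $n_k$ of these inner iterations and study its influence on the local rate. Their superlinear results require $n_k\to\infty$. In their last experiment, a discretized boundary value problem, they take $X^{(0)}=H_{k-1}$. The outer iteration counts are then almost those of Newton's method, and they leave this observation for further research.

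With $n_k=1$ this warm start gives the method of Ulm [15] and Hald [5], a variant of Moser's method [9]; see also [1]. It is locally $r$-quadratically convergent. That theory needs a starting point close enough to a solution and a good initial inverse. It does not say how much is lost far from the solution, where the Jacobian changes substantially in every step and $H_k$ lags behind its inverse.

For convex systems with an order structure, Newton's method converges globally and monotonically [11, Section 13.3]. Global rates are known for systems $x=P(x)$ given by polynomials with nonnegative coefficients. Esparza, Kiefer and Luttenberger [3] proved that an exact Newton step halves the error measured against a vector $v$ with $P'(x^*)v\le v$. Etessami, Stewart and Yannakakis [4, 14] obtained bit complexity bounds. These results concern Newton's method with its linear systems.

The closest work on the inverse-free method is that of Pivoteau, Salvy and Soria [12]. They apply it to power series with nonnegative coefficients and show that each step doubles the number of correct Taylor coefficients. For that subclass, an error bound of order $2^{-k}$ can be derived from their argument. Such an argument is not available for coefficients of both signs or for nonanalytic mappings.

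We show that, in the worst case over monotone convex systems, nothing is lost by the lag. Under assumptions A1–A3 of Section 2, Theorem 1 gives a global estimate for every sequence $\{n_k\}$, with constants independent of the dimension. Theorem 4 shows that for $1/2\le\theta<1$ the estimate obtained with $n_k=1$ is exactly the best that any deterministic method based on values of $F$ and $F'$ can satisfy in all dimensions. Further inner iterations, or even exact linear solves, cannot improve it. Theorems 2 and 3 treat the quadratic phase and singular solutions under additional assumptions. The test problem of [6] is covered in Section 5.

All statements refer to exact arithmetic.

## 2 The general Newton method with a warm start

**Algorithm 2: Warm-started general Newton method (WGN)**

Choose $x^0\in\mathbb R^n$, a nonsingular matrix $H_{-1}$ and integers $n_k\ge0$. For $k=0,1,2,\ldots$

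Step 1: starting from $X^{(0)}=H_{k-1}$, perform $n_k$ iterations (2), and set $H_k=X^{(n_k)}$.

Step 2: set $x^{k+1}=x^k-H_kF(x^k)$.

There is no damping and no test on the quality of $H_k$. Put
$$P(x)=x-H_{-1}F(x).$$
Replacing $(F,H_{-1})$ by $(H_{-1}F,I)$ changes $H_k$ into $H_kH_{-1}^{-1}$ and leaves all $x^k$ unchanged. In the proofs we therefore take $H_{-1}=I$ and $F(x)=x-P(x)$.

Inequalities and absolute values are componentwise, and $[a,b]=\{x:a\le x\le b\}$. We use the following assumptions.

**A1.** $x^0\le x^*$, $P(x^0)\ge x^0$, and $0\le P'(x)\le P'(y)$ whenever $x^0\le x\le y\le x^*$.

**A2.** For some $\theta\in[0,1]$ and all $x\in[x^0,x^*]$,
$$P(x^*)-P(x)\le\big[\theta P'(x^*)+(1-\theta)P'(x)\big](x^*-x).$$

**A3.** The spectral radius satisfies $\rho(P'(x^*))<1$.

A1 and A3 hold in a classical setting for monotone iterations: $x^0\le x^*$, $F(x^0)\le0$, and on $[x^0,x^*]$ the Jacobian $F'$ is an antitone family of nonsingular M-matrices. One may then take for $H_{-1}$ the inverse of $F'(x^0)$ or the inverse of its diagonal. Systems with $F(x^0)\ge0$ and isotone $F'$ reduce to this case by $x\mapsto-x$.

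Under A3 we define
$$d=(I-P'(x^*))^{-1}(x^*-x^0).$$
The vector $d$ is the initial error amplified by the conditioning of the system. The next lemma shows that A2 often holds automatically.

**Lemma 1** *Let A1 hold. Then A2 holds*

(a) *with $\theta=1$;*

(b) *with $\theta=1/2$, if $P$ is twice continuously differentiable and its second partial derivatives are isotone on $[x^0,x^*]$;*

(c) *with $\theta=1-\frac1{2(D-1)^2}$, if $P$ is a polynomial mapping of degree at most $D$, where $D\ge2$.*

*If A2 holds for some $\theta$, then it holds for every number in $[\theta,1]$.*

**Proof.** Put $e=x^*-x$, and let $g(t)$ be a component of $(P'(x^*)-P'(x+te))e$. On $[0,1]$ the function $g$ is nonincreasing, and $g(1)=0$. The corresponding component of A2 is equivalent to
$$\int_0^1g(t)\,dt\ge(1-\theta)g(0).$$
This gives (a) and the last assertion. In case (b), $g$ is concave, so its integral is at least $g(0)/2$.

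In case (c), $g$ has degree at most $m=D-1$. Markov's inequality [2] states that $\max|f'|\le2m^2\max|f|$ on $[0,1]$ for polynomials $f$ of degree at most $m$. Applied to $g-g(0)/2$, it gives $g(t)\ge(1-m^2t)g(0)$. Integration over $[0,m^{-2}]$ proves (c). $\square$

## 3 Global convergence

We use the notation
$$e_k=x^*-x^k,\qquad r_k=-H_{k-1}F(x^k),\qquad N_k=2^{n_k},$$
$$M_k=I-H_{k-1}F'(x^k),\qquad \Lambda_k=I-H_{k-1}F'(x^*),\qquad S_k=\sum_{j=0}^{N_k-1}M_k^j .$$
Each iteration (2) squares the matrix $I-X^{(p)}F'(x^k)$ and multiplies $X^{(p)}$ on the left by $I+M_k^{2^p}$. Hence
$$H_k=S_kH_{k-1},\qquad I-H_kF'(x^k)=M_k^{N_k},\qquad e_{k+1}=e_k-S_kr_k. \tag{3}$$

The first lemma is a monotonicity statement of the classical kind.

**Lemma 2** *Under A1, for all $k\ge0$,*
$$x^0\le x^k\le x^{k+1}\le x^*,\qquad H_{k-1}\ge I,\qquad 0\le M_k\le\Lambda_k,\qquad 0\le r_k\le(I-M_k)e_k .$$

**Proof.** By A1,
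$$F(y)-F(x)\le F'(x)(y-x)\qquad\text{for } x^0\le x\le y\le x^*. \tag{4}$$
Suppose that $x^k\in[x^0,x^*]$, $H_{k-1}\ge I$, $M_k\ge0$ and $r_k\ge0$. This is true for $k=0$. Then
$$\Lambda_k-M_k=H_{k-1}(P'(x^*)-P'(x^k))\ge0,$$
and (4) with $y=x^*$ gives $r_k\le(I-M_k)e_k$.

Since $S_k\ge I$, we have $H_k\ge I$ and $s^k:=x^{k+1}-x^k=S_kr_k\ge0$. Moreover,
$$e_{k+1}\ge e_k-S_k(I-M_k)e_k=M_k^{N_k}e_k\ge0 .$$
Thus $x^{k+1}\in[x^k,x^*]$. Finally, by (3) and (4),
$$r_{k+1}\ge s^k-H_kF'(x^k)s^k=M_k^{N_k}s^k\ge0,$$
$$M_{k+1}=M_k^{N_k}+H_k\big(P'(x^{k+1})-P'(x^k)\big)\ge0 .\qquad\square$$

The error itself need not decrease by a fixed factor in each step, and the matrices $M_k$ need not be small. The next inequality shows that the error due to the inexact inverse and the error due to the nonlinearity can be estimated together.

**Lemma 3** *Let A1 and A2 hold, and put $q_k=\max\{\theta,2^{-n_k}\}$. Then*
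$$e_{k+1}\le q_k\,S_k\Lambda_ke_k . \tag{5}$$

**Proof.** We omit the index $k$ and put $f=(I-M)e$. By Lemma 2, $f\ge0$. For $1\le j\le N-1$,
$$e=M^je+(I+M+\cdots+M^{j-1})f\le M^je+Sf .$$
Adding these inequalities and the identity $e=M^0e$, we get
$$e\le\tfrac1N\,Se+\big(1-\tfrac1N\big)Sf .$$
We also have $e\le Se$. Since $1/N\le q\le1$, a convex combination of the two inequalities gives
$$e\le q\,Se+(1-q)Sf. \tag{6}$$

By Lemma 1, A2 holds with $q$ in place of $\theta$. It can be written as
$$-F(x^k)\ge\big[qF'(x^*)+(1-q)F'(x^k)\big]e .$$
Multiplication by $H_{k-1}\ge0$ yields
$$r\ge q(I-\Lambda)e+(1-q)f. \tag{7}$$
Insert (6) and (7) into $e_{k+1}=e-Sr$. The terms containing $f$ cancel, and (5) remains. $\square$

We can now prove the main result.

**Theorem 1** *Let A1–A3 hold, and define*
$$\pi_0=1,\qquad \pi_{k+1}=\pi_k\min\{\theta^{-1},2^{n_k}\},$$
*where $0^{-1}=\infty$. Then the iterates of Algorithm 2 increase to $x^*$, and*
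$$\sum_{k=0}^\infty\pi_k\,(x^*-x^k)\le d. \tag{8}$$
*In particular,*
$$0\le x^*-x^k\le\frac{d}{\pi_0+\pi_1+\cdots+\pi_k}. \tag{9}$$

**Proof.** Let $\mathbf 1=(1,\ldots,1)^T$. By A3, the vector $u=F'(x^*)^{-1}\mathbf 1$ is positive, and
$$(I-\Lambda_k)u=H_{k-1}\mathbf 1>0 .$$
As $\Lambda_k\ge0$, this implies $\rho(\Lambda_k)<1$. Hence
$$G_k:=(I-\Lambda_k)^{-1}=I+G_k\Lambda_k\ge I .$$
By (3), $I-\Lambda_{k+1}=S_k(I-\Lambda_k)$, and so
$$G_k=G_{k+1}S_k. \tag{10}$$
Multiplying (5) by $G_{k+1}\ge0$, we obtain
$$G_{k+1}e_{k+1}\le q_kG_k\Lambda_ke_k=q_k(G_ke_k-e_k).$$
Since $\pi_{k+1}q_k=\pi_k$, this means that
$$\pi_ke_k\le\pi_kG_ke_k-\pi_{k+1}G_{k+1}e_{k+1}.$$
We sum over $k$ and use $G_0e_0=d$ and $G_ke_k\ge0$. This proves (8). The sequence $\{e_k\}$ is nonincreasing, so (9) follows. Since $\pi_k\ge1$, the errors tend to zero. $\square$

The quantity $G_ke_k$ was suggested by the parallel tree contraction of Miller and Reif [7]. For nonnegative coefficients, $x^*$ is a sum over derivation trees, and $G_ke_k$ plays the role of the number of nodes left after $k$ contractions. The proof above uses no such expansion.

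**Corollary 1** *Let A1–A3 hold with $1/2\le\theta<1$, and let $n_k=1$ for all $k$. Then*
$$0\le x^*-x^k\le\frac{d}{1+\theta^{-1}+\cdots+\theta^{-k}}. \tag{11}$$
*If $d\le\kappa(x^*-x^0)$ and $0<\varepsilon<1$, then $x^*-x^k\le\varepsilon(x^*-x^0)$ as soon as $k\ge\ln(\kappa/\varepsilon)/\ln(1/\theta)$. It suffices to take*

- *$k\ge\log_2(\kappa/\varepsilon)$ in case (b) of Lemma 1, which includes all quadratic systems satisfying A1 and A3;*
- *$k\ge2(D-1)^2\ln(\kappa/\varepsilon)$ for polynomial systems of degree at most $D$, where $D\ge2$.*

**Proof.** Here $\pi_k=\theta^{-k}$. For the last statement use $\ln(1/\theta)\ge1-\theta$. $\square$

Each of these iterations needs one value of $F$ and of $F'$, two matrix products and one matrix–vector product.

We next show that, under a Lipschitz condition, quadratic convergence begins after a logarithmic number of steps. Suppose that $x^0<x^*$, so that $d>0$, and put
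$$\kappa=\max_i\frac{d_i}{x^*_i-x^0_i},\qquad \|v\|=\max_i\frac{|v_i|}{d_i}.$$
For a matrix $B\ge0$ the induced norm is $\|B\|=\|Bd\|$.

**Theorem 2** *Let A1–A3 hold with $1/2\le\theta<1$, and let $x^0<x^*$ and $n_k\ge1$. Suppose that $\omega\ge\kappa$ satisfies*
$$\big\|(I-P'(x^*))^{-1}(P'(x^*)-P'(x))\big\|\le\omega\|x^*-x\|,\qquad x\in[x^0,x^*]. \tag{12}$$
*If $k_0\ge1$ and $(k_0+1)\theta^{k_0-1}\le1/(16\omega)$, then*
$$x^*-x^{k_0+j}\le2^{-2^{j+1}}(x^*-x^0),\qquad j=0,1,2,\ldots$$

**Proof.** Put $a_k=\omega\|e_k\|$ and $b_k=\|G_k\Lambda_k\|$. Theorem 1 gives $a_k\le\omega\theta^k$. Also $G_0d\le\kappa G_0e_0=\kappa d$, so $b_0\le\kappa$. Since $(I-\Lambda_k)d=H_{k-1}e_0\ge0$, we have $M_kd\le\Lambda_kd\le d$.

From $\Lambda_{k+1}=M_k^{N_k}+S_k(\Lambda_k-M_k)$ and (10),
$$G_{k+1}\Lambda_{k+1}=G_{k+1}M_k^{N_k}+G_k(\Lambda_k-M_k).$$
The last term equals $F'(x^*)^{-1}(P'(x^*)-P'(x^k))$, so by (12) its norm is at most $a_k$.

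We estimate the other term in two ways. As $N_k\ge2$,
$$M_k^{N_k}d\le M_k^2d\le\tfrac12(M_k+M_k^2)d\le\tfrac12S_k\Lambda_kd,$$
so its norm is at most $b_k/2$. Its norm is also at most $\|G_k\Lambda_k\|\,\|\Lambda_k\|\le b_k^2$, because $G_{k+1}\le G_k$ and $M_k\le\Lambda_k\le G_k\Lambda_k$.

Inequality (7) also holds with $q=1$, which gives $e_{k+1}\le\Lambda_{k+1}e_k$. Altogether,
$$b_{k+1}\le\min\{b_k/2,\;b_k^2\}+a_k,\qquad a_{k+1}\le b_{k+1}a_k. \tag{13}$$
The first inequality implies
$$b_k\le\kappa2^{-k}+k\omega\theta^{k-1}\le\omega(k+1)\theta^{k-1}.$$
Hence $b_{k_0}\le1/4$ and $a_{k_0}\le1/16$.

If $b_k\le\beta$ and $a_k\le\beta^2$, then (13) gives $b_{k+1}\le2\beta^2$ and $a_{k+1}\le(2\beta^2)^2$. Starting from $\beta=1/4$, we get $a_{k_0+j}\le2^{-2^{j+1}}$. Finally, $e_k\le(a_k/\omega)d\le a_ke_0$. $\square$

We now drop A3 and use the following assumption.

**B.** $x^0=0$, and $x^*>0$ is the least nonnegative fixed point of $P$. The mapping $P$ is twice continuously differentiable, $P(0)\ge0$ and $P'(0)\ge0$. Its second partial derivatives are nonnegative and isotone on $[0,x^*]$.

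Assumption B implies A1, and A2 with $\theta=1/2$. For $0<z<1$, the isotone mapping $zP$ sends $[0,x^*]$ into $[0,zx^*]$, so it has a least nonnegative fixed point $x(z)$. As $z\uparrow1$, these points increase to a fixed point of $P$, which must be $x^*$.

**Theorem 3** *Let B hold and let $n_k\ge1$. Then, whether or not $F'(x^*)$ is singular,*
$$0\le x^*-x^k\le2\big(x^*-x(1-2^{-k-1})\big). \tag{14}$$

Thus the error after $k$ steps is at most twice the change of the solution caused by a relative perturbation of $P$ of size $2^{-k-1}$.

**Proof.** We first compare the iterates for $P$ and for $zP$. Put
$$g_k=P(x^k)-x^k,\qquad C_k=I-F'(x^k)H_{k-1},\qquad s^k=x^{k+1}-x^k .$$
By Taylor's formula, Algorithm 2 can be written without subtractions:
$$
\begin{aligned}
H_k&=H_{k-1}\sum_{j=0}^{N_k-1}C_k^j,\qquad s^k=H_kg_k,\\
g_{k+1}&=C_k^{N_k}g_k+\int_0^1(1-t)P''(x^k+ts^k)[s^k,s^k]\,dt,\\
C_{k+1}&=C_k^{N_k}+\Big(\int_0^1P''(x^k+ts^k)[s^k,\cdot\,]\,dt\Big)H_k .
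\end{aligned}\tag{15}
$$
The initial values are $g_0=P(0)$, $C_0=P'(0)$ and $H_{-1}=I$. Since $P''$ is nonnegative and isotone, induction shows that each quantity in (15) computed for $zP$ lies between zero and the same quantity for $P$. In particular, the iterates $\tilde x^k$ for $zP$ satisfy $\tilde x^k\le x^k$.

Let $y=x(z)$ and $w=x^*-y$, so that $w\ge(1-z)x^*>0$. By convexity,
$$w=P(x^*)-P(y)+(1-z)P(y)\ge P'(y)w+\frac{1-z}{z}\,y .$$
Hence $zP'(y)w\le zw$, and so $\rho(zP'(y))<1$. The same inequality gives
$$(I-zP'(y))^{-1}y\le\frac z{1-z}\,w .$$
Theorem 1, applied to $zP$ on $[0,y]$ with $\theta=1/2$, now yields
$$y-\tilde x^k\le\frac{z}{(1-z)(2^{k+1}-1)}\,w .$$
For $z=1-2^{-k-1}$ the right side equals $w$. Therefore $x^*-x^k\le x^*-\tilde x^k\le2w$. $\square$

**Corollary 2** *Let $P$ be a polynomial mapping with nonnegative coefficients and least nonnegative fixed point $x^*>0$. Let $x^0=0$ and $n_k\ge1$.*

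(a) *Algorithm 2 converges at least $r$-linearly.*

(b) *Let $\widetilde P$ be a real or complex polynomial mapping whose coefficients are bounded in modulus by those of $P$. Then its iterates $\tilde x^k$ converge to a fixed point $\tilde x$ of $\widetilde P$, and $|\tilde x-\tilde x^k|\le x^*-x^k$.*

**Proof.** The function $x(z)$ is semialgebraic and tends to $x^*$. Its Puiseux expansion gives $x^*-x(z)=O((1-z)^\alpha)$ for some $\alpha>0$, and (a) follows from (14).

For (b), induction in (15) shows that each quantity computed for $\widetilde P$ is bounded in modulus by the same quantity for $P$. Thus $|\tilde s^k|\le s^k$ and $|\tilde g_k|\le g_k\to0$, which proves the claim. $\square$

## 4 Optimality

Fix $0<\theta<1$ and put $p=1/\theta$. The function
$$\varphi(t)=1-p(1-t)+(p-1)|1-t|^{p/(p-1)}$$
is continuously differentiable, with $\varphi(0)=0$ and $\varphi(1)=1$. On $[0,1]$ its derivative increases from $0$ to $p$, and
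$$\varphi(1)-\varphi(t)=\big[\theta\varphi'(1)+(1-\theta)\varphi'(t)\big](1-t).$$
For $\theta=1/2$ it is simply $t^2$.

For a vector $\sigma>0$, define $F_\sigma(x)=x-P(x)$ by
$$P_1(x)=\sigma_1,\qquad P_i(x)=\sigma_i\,\varphi(x_{i-1}/\sigma_{i-1}),\quad i=2,\ldots,n. \tag{16}$$
With $x^0=0$, this system satisfies A1–A3 with $x^*=\sigma$. Since $d_i/\sigma_i=1+p\,d_{i-1}/\sigma_{i-1}$, we have
$$d_i=(1+p+\cdots+p^{i-1})\,\sigma_i. \tag{17}$$

The following proof uses the resisting oracle technique of Nemirovsky and Yudin [10].

**Theorem 4** *Let $0<\theta<1$, $k\ge0$ and $n=k+1$. Consider any deterministic method that evaluates $F$ and $F'$ at $k$ adaptively chosen points of $\mathbb R^n$, performs arbitrary computations, and returns a vector $\xi$. There is a continuously differentiable $F$, satisfying A1–A3 with $x^0=0$ and $H_{-1}=I$, for which*
$$|x_n^*-\xi_n|\ge\frac{d_n}{1+\theta^{-1}+\cdots+\theta^{-k}}>0 .$$

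**Proof.** Denote the evaluation points by $y^1,\ldots,y^k$, and put $y^{k+1}=\xi$. When $y^j$ has been announced, choose $\sigma_j>0$ so that
$$2\sigma_j\le y^l_j\qquad\text{for every } l\le j \text{ with } y_j^l>0. \tag{18}$$
For $j\le k$, call $y^j$ *admissible* if $0\le y^j_i\le\sigma_i$ for $i<j$ and $y_i^j=0$ for $i\ge j$.

At an admissible point, the values of $F_\sigma$ and $F_\sigma'$ depend only on $\sigma_1,\ldots,\sigma_j$, because $\varphi(0)=\varphi'(0)=0$. We return these values. At any other point we return the value $y^j$ and the Jacobian $I$.

By (18), every inadmissible point lies outside the final box $[0,\sigma]$. Choose a smooth function $\chi$ equal to $1$ near this box and to $0$ near the inadmissible points, and set
$$F(x)=\chi(x)F_\sigma(x)+(1-\chi(x))\,x .$$
This mapping agrees with all the answers, and it satisfies A1–A3 with $x^*=\sigma$.

By (18), either $\xi_n\le0$ or $\xi_n\ge2\sigma_n$. In both cases $|x_n^*-\xi_n|\ge\sigma_n$, and (17) completes the proof. $\square$

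The iterate $x^k$ of Algorithm 2 uses exactly $k$ evaluations. Hence, for $1/2\le\theta<1$, the constant in (11) is the smallest that any such method can guarantee in all dimensions, and one inner iteration attains it. For $0<\theta<1/2$, Theorem 1 shows that $n_k=\lceil\log_2(1/\theta)\rceil$ is optimal in the same sense.

The cut-off function is not needed for Newton's method. On (16) itself, its $k$-th iterate vanishes in all components $i>k$, by induction on $k$. Thus for $\theta=1/2$ Newton's method fails to improve on (11) already on a quadratic system with nonnegative coefficients.

The dependence of (9) on $n_k$ is also exact. Take $x^0=0$ and the affine system
$$P_1(x)=1,\qquad P_i(x)=x_{i-1},\quad i=2,\ldots,n,$$
for which $\theta=0$ and $d_i=i$. By (3), $e_k=(P')^{\pi_1+\cdots+\pi_k}\mathbf 1$. So (9) is an equality in the component $i=\pi_0+\cdots+\pi_k$, provided that $n\ge i$.

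If instead the inner iteration is restarted from $X^{(0)}=I$ in every step, then $x^k$ has at most $2^{n_0}+\cdots+2^{n_{k-1}}$ nonzero components. For bounded $n_k\ge1$, the warm start therefore reduces the number of steps on this system from order $n$ to order $\log n$.

## 5 Examples

In this section we evaluate the estimates for three problems, always with $n_k\ge1$.

**Problem 1** ([8]; Problem 4 in [6]). Let
$$f_i(x)=(Ax)_i+c\,(x_i+t_i+1)^3,\qquad t_i=ih,\quad h=\frac1{n+1},$$
where $A=\operatorname{tridiag}(-1,2,-1)$ and $c>0$. Take $x^0=0$ or $x^0=\frac12\mathbf 1$, as in [6], and $H_{-1}=F'(x^0)^{-1}$.

We have $F(-\mathbf 1-t)\le0\le F(x^0)$, so the solution lies between $-\mathbf 1-t$ and $x^0$. There the Jacobians are isotone nonsingular M-matrices, so A1 and A3 hold after the change $x\mapsto-x$. For $w\ge w_*\ge0$,
$$w^3-w_*^3\ge\big(\tfrac23\cdot3w_*^2+\tfrac13\cdot3w^2\big)(w-w_*),$$
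which gives A2 with $\theta=2/3$. Furthermore,
$$d=\big[I+F'(x^*)^{-1}(F'(x^0)-F'(x^*))\big](x^0-x^*).$$
We use $0\le F'(x^*)^{-1}\le A^{-1}$, $\|A^{-1}\|_\infty\le1/(8h^2)$ and $0\le x_i+t_i+1\le5/2$. Then Theorem 1 gives
$$\|x^k-x^*\|_\infty\le\big(3+6c/h^2\big)(2/3)^k .$$
For the usual scaling $c=h^2/2$, the error is at most $6\,(2/3)^k$ on every mesh. For $c=h/2$, the bound on the number of steps grows only like $\log n$. This gives a global guarantee for the warm start tested in [6].

**Problem 2.** Let $P$ have nonnegative coefficients and degree at most $D$, where $D\ge2$. Take $x^0=0$, and suppose that $x^*>0$ and that A3 holds. The extinction equations of multitype branching processes are of this form when these two conditions are met.

If $\eta=\kappa\|x^*-x\|$, then $x\ge(1-\eta)x^*$, and therefore
$$P'(x^*)-P'(x)\le(D-1)\eta\,P'(x^*).$$
Since $\|G_0\Lambda_0\|\le\kappa$, condition (12) holds with $\omega=(D-1)\kappa^2$. By Theorem 2, componentwise relative accuracy $\varepsilon\le1/4$ is reached from zero in
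$$O(\log(D\kappa))+\log_2\log_2(1/\varepsilon)$$
steps, with an absolute constant in the first term.

**Problem 3.** The equation $x=(1+x^2)/2$ has the double root $x^*=1$. Here $1-x(z)\le\sqrt{2(1-z)}$, so Theorem 3 gives
$$1-x^k\le2^{1-k/2}.$$
Newton's method has error $2^{-k}$ on this problem. The optimality proved in Section 4 is a worst-case statement under A1–A3, and it does not assert that the two methods are equally fast on each system.

It remains open whether an estimate like (14) holds under A1 and A2 alone. We also do not know the best dependence on the degree in Corollary 1.

## References

[1] S. Amat, M. Grau-Sánchez, M. A. Hernández-Verón and M. J. Rubio, On a Moser–Steffensen type method for nonlinear systems of equations, arXiv:1506.05253.

[2] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[3] J. Esparza, S. Kiefer and M. Luttenberger, Computing the least fixed point of positive polynomial systems, *SIAM J. Comput.* 39 (2010), 2282–2335.

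[4] K. Etessami, A. Stewart and M. Yannakakis, A polynomial time algorithm for computing extinction probabilities of multitype branching processes, *SIAM J. Comput.* 46 (2017), 1515–1553.

[5] O. H. Hald, On a Newton–Moser type method, *Numer. Math.* 23 (1975), 411–426.

[6] Z. Lužanin and S. Rapajić, Convergence acceleration of a general Newton method for systems of nonlinear equations, *Sci. Math. Jpn.* (2001).

[7] G. L. Miller and J. H. Reif, Parallel tree contraction and its application, *Proc. 26th IEEE Symposium on Foundations of Computer Science* (1985), 478–489.

[8] J. J. Moré, B. S. Garbow and K. E. Hillstrom, Testing unconstrained optimization software, *ACM Trans. Math. Software* 7 (1981), 17–41.

[9] J. Moser, *Stable and Random Motions in Dynamical Systems*, Princeton University Press, 1973.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

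[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[12] C. Pivoteau, B. Salvy and M. Soria, Algorithms for combinatorial structures: well-founded systems and Newton iterations, *J. Combin. Theory Ser. A* 119 (2012), 1711–1773.

[13] G. Schulz, Iterative Berechnung der reziproken Matrix, *Z. Angew. Math. Mech.* 13 (1933), 57–59.

[14] A. Stewart, K. Etessami and M. Yannakakis, Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata, *J. ACM* 62 (2015), Article 30.

[15] S. Ulm, On iterative methods with successive approximation of the inverse operator (in Russian), *Izv. Akad. Nauk Est. SSR* 16 (1967), 403–411.
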